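# Generalised Linear Models Driven by Latent Processes: The Exact Mixing Threshold for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much serial dependence, and how heavy a tail, the latent process of a generalised linear model (GLM) may have before the GLM estimator ceases to be asymptotically normal. Let $\alpha^{-1}$ be the inverse of its strong mixing rate, $Q$ its tail quantile function, and $H=\alpha^{-1}Q^2$. For bounded covariates built from trends, seasonal terms and stationary ergodic regressors, we prove asymptotic normality whenever $\sup_u uH(u)<\infty$, and we show that no weaker condition on $(\alpha,Q)$ suffices. The condition admits bounded latent processes with $\alpha(k)=O(1/k)$, as well as latent processes of infinite variance. Both cases lie outside the central limit theorems of Doukhan, Massart and Rio and of Merlevède and Peligrad. For arbitrary designs the exact condition is $uH(u)\to0$, and for the rate $\sqrt n$ it is $\int H<\infty$. A block sandwich estimator gives valid inference up to the threshold.

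## 1 Introduction

Time series regression with an unobserved stationary factor in the mean goes back to Zeger (1988). Davis et al. (2000) showed that the Poisson GLM estimator, computed as if this factor were absent, is asymptotically normal, and Davis & Wu (2009) treated one-parameter exponential families. Barreto-Souza & Chan (2026) considered the model
$$Y_t\mid\nu\sim \mathrm{EF}(\mu_t\nu_t,\phi),\qquad \mu_t=h(x_{nt}^\top\beta).\tag{1}$$
Their main result (Theorem 3.2) gives a normal limit for $\sqrt n(\widehat\beta-\beta_0)$. It uses a condition of Peligrad & Utev (1997), called (C1) there, which requires $2+\delta$ moments of $\nu_t$ and $\sum_k k^{2/\delta}\alpha(k)<\infty$.

Better central limit theorems are available. Doukhan et al. (1994) need only $\sum_k\int_0^{\alpha(k)}Q^2<\infty$, and Rio (1997) extended their theorem to triangular arrays. For unweighted stationary sums with finite variance, Merlevède & Peligrad (2000) reached $\int_0^{\alpha(k)}Q^2=o(1/k)$, which for bounded variables means $\alpha(k)=o(1/k)$. Bradley (1997, 2025) gives counterexamples near this boundary. Other related work uses different dependence measures. Peligrad & Sang (2013) treat weighted sums with infinite variance under $\rho$-mixing, and Debaly & Zotsa-Ngoufack (2026) give Berry–Esseen bounds for quasi-likelihood estimators under functional dependence.

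Our aim is to replace (C1) by the exact condition, which is
$$\sup_{0<u<1}u\,\alpha^{-1}(u)Q^2(u)<\infty.\tag{2}$$
The contributions are as follows.

(i) Under (2), the estimator is asymptotically normal for bounded locally stationary designs. These include the designs of both applications in Barreto-Souza & Chan (2026). This is the main result, and to our knowledge it is new even for a sample mean.

(ii) If the expression in (2) tends to zero as $u\to0$, the design needs no structure and no convergence assumptions.

(iii) Wald and $t$ statistics are asymptotically pivotal in both cases, although the rate of convergence is unknown.

(iv) Each condition is necessary: whenever it fails, some Poisson model obeying the given mixing and tail bounds violates the conclusion.

Under (2) the error in the Lindeberg method is bounded but need not vanish, so (i) requires a further idea. We show that any departure from normality at one scale adds to the effective variance at all larger scales. Either these departures are summable, and therefore vanish, or the variance diverges and dominates them.

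Section 2 gives the model and the conditions. Section 3 derives the asymptotic distribution, Section 4 deals with standard errors, and Section 5 proves necessity. Section 6 concludes.

## 2 Model specification

Let $\mathrm{EF}(\mu,\phi)$ have density $\exp\{[\theta y-b(\theta)]/\phi+c(y;\phi)\}$, with $\theta$ in the interior $\Theta$ of the natural parameter space. Its mean is $\mu=b'(\theta)$ and its variance is $\phi V(\mu)=\phi b''(\theta)>0$. The link is canonical, so $h=b'$. The latent process $\nu=\{\nu_t\}_{t\in\mathbb Z}$ is strictly stationary with mean one, and $\zeta_t=\nu_t-1$. Given $\nu$, the responses are independent with laws (1). The covariates $x_t=x_{nt}\in\mathbb R^p$ are non-random, and $\mu_t$ is evaluated at the true value $\beta_0$.

**Definition 2.1.** Let $1=\alpha(0)\ge\alpha(1)\ge\cdots$ tend to zero, and let $Q:(0,1)\to[1,\infty)$ be non-increasing and right-continuous. The latent process is of *type* $(\alpha,Q)$ if $P(|\zeta_0|>Q(u))\le u$ for all $u$, and
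$$|P(A\cap B)-P(A)P(B)|\le\alpha(k)\quad\text{for all }A\in\sigma(\nu_t:t\le0),\ B\in\sigma(\nu_t:t\ge k).$$

Write $\alpha^{-1}(u)=\#\{k\ge0:\alpha(k)>u\}$, $R=\alpha^{-1}Q$ and $H=\alpha^{-1}Q^2$. Integrals without limits are over $(0,1)$. We assume throughout that $\nu$ is of type $(\alpha,Q)$, and consider three conditions:

(H1) $\int H<\infty$;

(H2) $uH(u)\to0$ as $u\to0$;

(H3) $M:=\sup_u uH(u)<\infty$.

Since $H$ is non-increasing, each implies the next. Condition (H1) is that of Doukhan et al. (1994), and (C1) implies it by Hölder's inequality. The condition of Merlevède & Peligrad (2000) implies (H2). Condition (H3) holds in each of the following cases.

**Bounded latent process.** It suffices that $\alpha(k)=O(1/k)$.

**Polynomial tails.** It suffices that $P(|\nu_0|>x)=O(x^{-r})$ and $\alpha(k)=O(k^{-r/(r-2)})$ for some $r>2$.

**Geometric mixing.** It suffices that $P(|\nu_0|>x)=O(1/(x^2\log x))$, so the variance may be infinite.

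We shall use the quantities
$$\psi(w)=w\int Q\min(1,w^2R^2),\qquad \bar\psi(\eta)=\sup_{0<w\le\eta}\frac{\psi(w)}{w^2},\qquad \kappa_n=\int Q\min(R,n).$$

**Lemma 2.2.** *Under (H3) we have $\alpha(k)\le M/k$, $\int Q\le2\sqrt M$, $\int_0^{\alpha(k)}Q\le 2M/k$, $\bar\psi\le4M$ and $1\le\kappa_n=O(\log n)$. Under (H2), $\bar\psi(\eta)\to0$ as $\eta\to0$. Under (H1), $\kappa_n$ is bounded.*

*Proof.* The first two bounds follow from $u\alpha^{-1}(u)\le M$ and $uQ^2(u)\le M$. Put $J(x)=\int Q1\{R>x\}$ and $M_x=\sup\{uH(u):R(u)>x\}$, with $\sup\emptyset=0$. If $R(u)>x$ and $v\le u$, then
$$Q(v)\le\{M_x/(v\alpha^{-1}(u))\}^{1/2},\qquad x<R(u)\le\{M_x\alpha^{-1}(u)/u\}^{1/2}.$$
Integrating over $v\in(0,u)$ gives $xJ(x)\le2M_x$. Here $M_x\le M$, and $M_x\to0$ as $x\to\infty$ under (H2). The remaining claims follow from $\int_0^{\alpha(k)}Q\le J(k)$, $\psi(w)=2w^3\int_0^{1/w}xJ(x)\,dx$ and $\kappa_n=\int_0^nJ(x)\,dx\le\int H$. ∎

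Let $Q_F$ be the tail quantile function of $|F|$. Suppose the complex variables $F$ and $G$ are functions of $\{\nu_r\}_{r\le t}$ and $\{\nu_r\}_{r\ge t+k}$, respectively. The covariance inequality of Rio (1993), applied to real and imaginary parts, gives
$$|\operatorname{cov}(F,G)|:=|E(FG)-EF\,EG|\le16\int_0^{\alpha(k)}Q_FQ_G.\tag{3}$$
For products we combine it with $Q_{FG}(u)\le Q_F(u/2)Q_G(u/2)$.

Suppose (H3) holds, $|a_t|\le\eta$, and an interval is split into subintervals $I_1,\dots,I_m$. Then
$$\Big|E e^{i\sum_ta_t\zeta_t}-\prod_{l=1}^mEe^{i\sum_{t\in I_l}a_t\zeta_t}\Big|\le Cm\sqrt\eta.\tag{4}$$
To see this, separate one subinterval at a time, deleting $q=\lceil\eta^{-1/2}\rceil$ terms next to the cut. By (3), each cut costs at most $2q\eta E|\zeta_0|+16\alpha(q)$.

## 3 Asymptotic distribution of the GLM estimators

The estimator $\widehat\beta$ maximises $\ell(\beta)=\sum_{t\le n}\{Y_tx_t^\top\beta-b(x_t^\top\beta)\}$. Assume that $A_n=\sum_tx_tx_t^\top V(\mu_t)$ is non-singular, and put $z_t=A_n^{-1/2}x_t$ and $\xi_t=Y_t-\mu_t\nu_t$. The standardised score is
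$$U_n=\sum_tz_t(Y_t-\mu_t)=F_n+G_n,\qquad F_n=\sum_tz_t\mu_t\zeta_t,\qquad G_n=\sum_tz_t\xi_t.$$

**Assumptions on covariates.**

(A1) $\sum_t|z_t\mu_t|^2=O(1)$ and $\max_t|z_t\mu_t|\to0$.

(A2) There are non-random matrices $D_n$, with eigenvalues bounded away from $0$ and $\infty$, such that $\operatorname{Var}(G_n\mid\nu)-D_n\overset{p}{\to}0$. Also, $\sum_tE(|z_t\xi_t|^21\{|z_t\xi_t|>\varepsilon\}\mid\nu)\overset{p}{\to}0$ for every $\varepsilon>0$.

(A3) For every $c>0$, uniformly in $|u|\le c\sqrt{\kappa_n}$, the points $x_t^\top\beta_0+z_t^\top u$ eventually lie in $\Theta$, and $\sum_tz_tz_t^\top b''(x_t^\top\beta_0+z_t^\top u)=I+o(\kappa_n^{-1/2})$.

Call the model *regular* if all $x_{nt}^\top\beta_0$ lie in a compact interval $\Theta_0\subset\Theta$, if $\nu_0h(\Theta_0)\subset h(\Theta)$ almost surely, and if $E\sup_{\mu\in h(\Theta_0)}V(\mu\nu_0)<\infty$. For Poisson responses the last two requirements reduce to $\nu_0>0$. For gamma responses one also needs $E\nu_0^2<\infty$.

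**Lemma 3.1.** *In a regular model, (A1) and (A2) hold if $\delta_n:=\max_t|z_t|\to0$, and (A3) holds if $\delta_n\kappa_n\to0$.*

*Proof.* The eigenvalues of $\sum z_tz_t^\top$ are bounded away from $0$ and $\infty$. This gives (A1), and also (A3) because $b''$ is Lipschitz near $\Theta_0$.

Take $D_n=\phi\sum z_tz_t^\top EV(\mu_t\nu_0)$, whose eigenvalues are bounded as required. Truncating $V(\mu_t\nu_t)$ at a high level $x$ changes $\operatorname{Var}(G_n\mid\nu)$ by a uniformly small amount in $L^1$. By (3), the entries of the truncated matrix have variance at most $Cx^2\{k\delta_n^2+\alpha(k)\}$ for every $k\ge1$. This proves the first part of (A2).

Fourth moments of the family are bounded on compact sets of means. Dominated convergence, with majorant $\phi\sup_\mu V(\mu\nu_0)$, therefore shows that the $\xi_t^2$ are uniformly integrable. The second part follows. ∎

Call a function $f(r,z)$, $r\in[0,1]$, *admissible* if it is bounded, measurable in $z$, and $[0,1]$ splits into finitely many intervals on each of which $r\mapsto f(r,\cdot)$ is uniformly continuous in the supremum norm. The design of a regular model is *locally stationary* if
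$$x_{nt}=f(t/n,Z_t),\qquad \liminf_n\lambda_{\min}(A_n)/n>0,$$
where $f$ is admissible, $f^\top\beta_0$ takes values in $\Theta_0$, and $\{Z_t\}$ is a fixed realisation of a stationary ergodic process. No mixing is required of $Z$. Results for such designs hold for almost every realisation. Taking $Z$ to be a cycle with uniform phase covers, with no exceptional set, covariates made of trends, breaks and seasonal terms of rational period.

We begin with two results on weighted sums of the latent process. The first approximates their characteristic function without using their variance. Its telescoping scheme follows the Lindeberg method of Rio (1997), and the truncation through $R$ follows Rio (2017, Chapter 6). A maximal function adapts the truncation to the weights.

**Theorem 3.2.** *Assume (H3) and let $L\ge1$. There are $C,\eta_0>0$, depending only on $M$ and $L$, with the following property. Let $c_1,\dots,c_n\in\mathbb R^p$ satisfy $\sum|c_t|^2\le L$ and $\eta=\max|c_t|\le\eta_0$. Then the symmetric matrix $\Gamma$ defined in (7) satisfies $\|\Gamma\|\le C\kappa_n(\sum|c_t|^2+1/n)$, and*
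$$\Big|E\exp\Big(is^\top\sum_tc_t\zeta_t\Big)-e^{-s^\top\Gamma s/2}\Big|\le C\rho(s),\qquad\rho(s):=|s|\,\bar\psi(\eta)\sum_t|c_t|^2,\tag{5}$$
*whenever $|s|\le L$ and $\rho(s)\le\eta_0$.*

*Proof. Step 1: the matrix.* Put $c_t=0$ for $t\le0$ and $w_t=\max_{k\ge1}k^{-1}\sum_{j=0}^{k-1}|c_{t-j}|\le\eta$. The Hardy–Littlewood maximal inequality gives $\sum w_t^2\le C\sum|c_t|^2$, so $|s|\sum\psi(w_t)\le C\rho(s)$. Indices with $w_t=0$ contribute nothing and are ignored.

Fix $t$ and write $w=w_t$. Let $u_t=\inf\{u:R(u)\le1/w\}$, which is at most $1/2$ if $\eta_0\le1/(2M)$. Put $K=\alpha^{-1}(u_t)$ and $T=Q(u_t)$, taking right limits if $u_t=0$. Then
$$wKT\le1,\qquad\alpha(K)\le u_t,\qquad wu_tT\le w\int_0^{u_t}Q\le\psi(w).\tag{6}$$
Let $\zeta_r'$ be $\zeta_r$ clipped to $[-T,T]$, so that $E|\zeta_r-\zeta'_r|\le\int_0^{u_t}Q$. Set $\gamma_t(0)=E\zeta_0'^2$, $\gamma_t(k)=\operatorname{cov}(\zeta_0',\zeta_k')$ for $1\le k<K$, and $\gamma_t(k)=0$ for $k\ge K$. Define
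$$\Gamma=\sum_t\Big\{\gamma_t(0)c_tc_t^\top+\sum_{k\ge1}\gamma_t(k)(c_tc_{t-k}^\top+c_{t-k}c_t^\top)\Big\}.\tag{7}$$

Consider any real numbers $a_r$ with $|a_r|\le|s||c_r|$, and put $v_t=\gamma_t(0)a_t^2+2\sum_{k\ge1}\gamma_t(k)a_ta_{t-k}$. Write $\bar Q=\min(Q,T)\ge1$ and $\bar N=\min(\alpha^{-1},K)$, so that $\bar N\bar Q\le\min(R,1/w)$. By (3) and the definition of $w$,
$$|v_t|\le C|s|^2w^2\int\bar N\bar Q^2\le C|s|^2\int Q\min(w^2R,w).$$
The last integral is at most $\max(w,1/n)^2\kappa_n$, which gives the bound on $\|\Gamma\|$. We also obtain $|v_t|\le C|s|^2w$ and, by Cauchy–Schwarz, $v_t^2\le C|s|^4w\psi(w)$.

*Step 2: a recursion.* Let $\chi_t=E\exp(i\sum_{r\le t}a_r\zeta_r)$, and call a term *negligible* if it is $O(|s|\psi(w))$. We claim that
$$\chi_t=e^{-v_t/2}\chi_{t-1}+O(|s|\psi(w_t)).\tag{8}$$
Put $X_r=a_r\zeta_r'$ for $t-2K<r\le t$ and $X_r=a_r\zeta_r$ for earlier $r$. Let $\Phi_r=\exp(i\sum_{j\le r}X_j)$. By (6), the difference between $\chi_t-\chi_{t-1}$ and $E\{(e^{iX_t}-1)\Phi_{t-1}\}$ is at most $|a_t|(1+2|s|wKT)\int_0^{u_t}Q$, which is negligible. So are $EX_t$ and $v_t(E\Phi_{t-1}-\chi_{t-1})$.

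Let $\tilde X=X_t-EX_t$, $P_0=e^{iX_t}-1-iX_t$, and $P_k=i\tilde X(e^{iX_{t-k}}-1)$ for $k\ge1$. Then
$$(e^{iX_t}-1)\Phi_{t-1}=i(EX_t)\Phi_{t-1}+i\tilde X\Phi_{t-K}+\sum_{k=0}^{K-1}P_k\Phi_{t-k-1}.$$
The first two terms have negligible expectations, by (3) and (6). With $d_r=\Phi_r-\Phi_{r-1}$, so that $|d_r|\le|X_r|$, we have
$$\begin{aligned}E(P_k\Phi_{t-k-1})-EP_k\,E\Phi_{t-1}={}&\operatorname{cov}(P_k,\Phi_{t-k-K})+\sum_{l=1}^{K-1}\operatorname{cov}(P_k,d_{t-k-l})\\&+EP_k\,E(\Phi_{t-k-1}-\Phi_{t-1}).\end{aligned}\tag{9}$$
Summed over $k$, the first term on the right is at most $C|s|^2w^2KT^2\alpha(K)$, which is negligible.

For the other terms put $I_k=\int_0^{\alpha(k)}\bar Q^3$, and note that
$$\sum_{0\le k,l<K}|a_ta_{t-k}|(|a_{t-l}|+|a_{t-k-l}|)I_{\max(k,l)}\le3|s|^3w^3\int\bar N^2\bar Q^3\le3|s|^3\psi(w).\tag{10}$$
Each covariance in the sum in (9) is at most $C|a_ta_{t-k}a_{t-k-l}|I_{\max(k,l)}$. For $l\ge k$ this is (3) across the gap $l$. For $l<k$, write it as $E\{P_k(d_{t-k-l}-Ed_{t-k-l})\}$ and apply (3) across the gap $k$ to the centred factor $\tilde X$. Centring affects only the constant, because $E|\zeta_0|\le C\bar Q$. The last term in (9) is at most $C|a_ta_{t-k}|I_k\sum_{l=1}^k|a_{t-l}|$. Finally, Taylor's formula and (3) give
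$$\Big|\sum_{k<K}EP_k+v_t/2\Big|\le C\sum_{k<K}|a_t|a_{t-k}^2I_k.$$
By (10), all these errors have negligible sums. Hence $\chi_t-(1-v_t/2)\chi_{t-1}$ is negligible, and the bound on $v_t^2$ gives (8).

*Step 3: iteration.* The $v_t$ may be negative, so some care is needed. For $0\le m\le n$, let $v_t^{(m)}$ correspond to the weights $a_r=s^\top c_r1\{r>m\}$, and put $V_m=\sum_tv_t^{(m)}$. For $m\le r$ and $t=r+j>r$, the numbers $v_t^{(m)}$ and $v_t^{(r)}$ differ only at lags $k\ge j$. By Lemma 2.2,
$$|v_t^{(m)}-v_t^{(r)}|\le C|c_t|\int_0^{\alpha(j)}w_t\bar N\bar Q^2\le C|c_t|\int_0^{\alpha(j)}Q\le C|c_t|/j.$$
By Cauchy–Schwarz, $\sum_{t>r}v_t^{(m)}\ge V_r-C$. Let $\Lambda=\max_me^{-V_m/2}$. Iterating (8) from $m$ to $n$ gives
$$\Big|E\exp\Big(i\sum_{t>m}s^\top c_t\zeta_t\Big)-e^{-V_m/2}\Big|\le C\rho(s)\Lambda\quad\text{for every }m.$$
Thus $\Lambda\le1+C\rho(s)\Lambda$, and $\Lambda\le2$ when $\eta_0$ is small. The case $m=0$ is (5). ∎

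Under (H2) the error in (5) vanishes as $\eta\to0$. Under (H3) it need not vanish, and the next theorem supplies the missing argument.

**Theorem 3.3.** *Assume (H3). Let $g$ be an admissible $\mathbb R^p$-valued function and let $Z$ be stationary and ergodic. Almost every realisation of $Z$ has the following property. If $v_n\in\mathbb R^p$ is bounded and $n^{-1/2}\sum_{t\le n}v_n^\top g(t/n,Z_t)\zeta_t$ converges in distribution along a subsequence, then the limit is centred normal, possibly degenerate.*

*Proof. Step 1: variance and defect at each scale.* Put $k_j=2^{\lfloor7j/4\rfloor}$, $m_j=4^j/k_j\asymp2^{j/4}$ and $\varepsilon_j=j^22^{-j/4}$, so that $\sum\varepsilon_j<\infty$. For a bounded real sequence $y$, define
$$W_j(y,t)=2^{-j}\sum_{r=t+1}^{t+k_j}y_r\zeta_r,\qquad e_j(y,t)=1-Ee^{iW_j(y,t)},\qquad\Psi_j(y,t)=m_j\operatorname{Re}e_j(y,t),$$
$$\Delta_j(y,t)=4\Psi_j(y,t)-\Psi_j(2y,t)=8m_jE\sin^4\{W_j(y,t)/2\}\ge0.$$
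Here $\Psi_j$ plays the role of a variance per unit time, and $\Delta_j$ measures the departure from normality. By stationarity of $\zeta$, both are fixed functions of $(y_{t+1},\dots,y_{t+k_j})$. Constants below may depend on a bound for $\|y\|_\infty$.

Apply Theorem 3.2 to the weights $2^{-j}y_r$, with $s=1,2$. It gives $e_j(sy,t)=s^2\Gamma/2+O(\|y\|_\infty^2/m_j+j^2/m_j^2)$, where $|\Gamma|\le Cj/m_j$. Hence
$$|e_j(y,t)|\le Cj/m_j,\qquad\Delta_j(y,t)\le C(\|y\|_\infty^2+\varepsilon_j),\qquad\Delta_j(y+y',t)\le8\Delta_j(y,t)+8\Delta_j(y',t).\tag{11}$$
The last bound uses $|\sin(a+b)|\le|\sin a|+|\sin b|$.

The sum $W_{j+1}(2y,t)$ consists of $d=k_{j+1}/k_j\in\{2,4\}$ consecutive sums $W_j(y,\cdot)$. By (4) and (11),
$$e_{j+1}(2y,t)=\sum_{l=0}^{d-1}e_j(y,t+lk_j)+O(2^{-j/2}+j^2/m_j^2).$$
Multiplying by $m_{j+1}=4m_j/d$ and taking real parts gives the key identity
$$\Psi_{j+1}(2y,t)=\frac1d\sum_{l=0}^{d-1}\big\{\Psi_j(2y,t+lk_j)+\Delta_j(y,t+lk_j)\big\}+O(\varepsilon_j).\tag{12}$$

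Now let $4^j\le n<4^{j+1}$, and let $y$ vanish outside $[1,n]$. For each residue $l$ modulo $k_j$, the windows with $t\equiv l$ split $[1,n]$ into $O(m_j)$ pieces. By (4) and (11), uniformly in $l$,
$$\Big|E\exp\Big(i2^{-j}\sum_ty_t\zeta_t\Big)\Big|=\exp\Big\{-m_j^{-1}\sum_{t\equiv l}\Psi_j(y,t)\Big\}+O(\varepsilon_j).\tag{13}$$

*Step 2: the exceptional set.* The family $\mathcal T=\{v^\top g(r,\cdot):v\in\mathbb R^p,\ r\in[0,1]\}$ is separable in the supremum norm. For $\theta\in\mathcal T$, put $y^\theta_t=\theta(Z_t)$. Let $\bar\Psi_j(\theta)$ and $\bar\Delta_j(\theta)$ be the expectations over $Z$ of $\Psi_j(y^\theta,0)$ and $\Delta_j(y^\theta,0)$. By (12),
$$\bar\Psi_{j+1}(2\theta)=\bar\Psi_j(2\theta)+\bar\Delta_j(\theta)+O(\varepsilon_j).\tag{14}$$
Let $\mathcal T_0=\{\theta\in\mathcal T:\sum_j\bar\Delta_j(\theta)<\infty\}$. Choose countable dense subsets $\mathcal T'\subset\mathcal T$ and $\mathcal T_0'\subset\mathcal T_0$. Almost surely,
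$$n^{-1}\sum_{t=1}^n\Psi_i(y^\theta,t)\to\bar\Psi_i(\theta)\quad(\theta\in\mathcal T',\ i\ge1),\qquad4^{-j}\sum_{t=0}^{4^{j+1}}\Delta_j(y^\theta,t)\to0\quad(\theta\in\mathcal T_0').\tag{15}$$
The first limit is the ergodic theorem. The second holds because the terms are non-negative and their expectations are summable over $j$. Fix a realisation satisfying (15).

*Step 3: the defect vanishes.* Let $\chi$ be the characteristic function of the limit, and fix $x$ with $\chi(x)\ne0$. With $4^j\le n<4^{j+1}$, write $x$ times the sum in the theorem as $2^{-j}\sum_ty_{nt}\zeta_t$, where $y_n$ vanishes outside $[1,n]$. Along a further subsequence,
$$\max_{1\le t\le n}|y_{nt}-\theta_{t/n}(Z_t)|\to0,\qquad\text{where }\theta_r=v^\top g(r,\cdot)\text{ for some }v.$$
The exponents in (13) are bounded for $y_n$. They are also bounded for $2y_n$, since $\Psi_j(2y,t)\le4\Psi_j(y,t)$. Taking logarithms and averaging over $l$, we obtain
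$$\sum_t\Psi_j(2y_n,t)\le Cn,\qquad4^{-j}\sum_t\Delta_j(y_n,t)\to\log|\chi(2x)|-4\log|\chi(x)|.\tag{16}$$

Sum (12) over the at most $2n$ relevant values of $t$, and over the scales from $i$ to $j-1$. Since $\Delta\ge0$, this gives $\sum_t\Psi_i(2y_n,t)\le C'n$ for all $i\le j$, with $C'$ independent of $i$. For fixed $i$, $\Psi_i$ is Lipschitz in $y$. Approximating $r\mapsto2\theta_r$ uniformly by step functions with values in $\mathcal T'$, and using (15), we find
$$\int_0^1\bar\Psi_i(2\theta_r)\,dr\le C'\quad\text{for every }i.$$
By (14) and monotone convergence, $\int_0^1\sum_i\bar\Delta_i(\theta_r)\,dr<\infty$. Hence $\theta_r\in\mathcal T_0$ for almost every $r$.

Given $\varepsilon>0$, we can therefore split $[0,1]$, up to finitely many points, into finitely many intervals on each of which $\theta_r$ is within $\varepsilon$ of one element of $\mathcal T_0'$. Only $O(k_j)=o(n)$ windows meet their endpoints. By (11) and the second part of (15),
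$$\limsup\,4^{-j}\sum_t\Delta_j(y_n,t)\le C\varepsilon^2.$$
Thus (16) yields $|\chi(2x)|=|\chi(x)|^4$.

*Step 4: identification of the limit.* Since $\chi$ is non-zero near the origin, repeated doubling shows that the last identity holds for all $x$. We finish with Pólya's classical argument. The characteristic function $\tilde\chi=|\chi|^2$ satisfies $\tilde\chi(x)=\tilde\chi(2^{-r}x)^{4^r}$. Hence $4^r\{1-\tilde\chi(2^{-r})\}$ is bounded, and the corresponding law has finite variance by Fatou's lemma. Letting $r\to\infty$ shows that $\tilde\chi$ is normal. By Cramér's decomposition theorem, so is $\chi$.

Finally, apply (5) with $s=1$ to the weights multiplied by a small $x$. This gives $\operatorname{Im}\chi(x)=O(x^2)$, so the mean is zero. ∎

For constant weights we obtain a central limit theorem at the rate $O(1/k)$, which Merlevède & Peligrad (2000) do not cover.

**Corollary 3.4.** *Let $\{\zeta_t\}$ be any centred strictly stationary sequence satisfying (H3), for example a bounded one with $\alpha(k)=O(1/k)$. Put $S_n=\sum_{t\le n}\zeta_t$. Either $S_n/\sqrt n\overset{d}{\to}N(0,\sigma^2)$ for some $\sigma\ge0$, or $S_n/\sqrt{n\Gamma_n}\overset{d}{\to}N(0,1)$ for a sequence $\Gamma_n\to\infty$ with $\Gamma_n=O(\log n)$.*

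*Proof.* Let $\Gamma_n$ correspond to $c_t=n^{-1/2}$. By (5) it is bounded below. If $\Gamma_n\to\infty$, use (5) with $s=x/\sqrt{\Gamma_n}$.

Otherwise (5) shows that $S_n/\sqrt n$ is tight along a subsequence, and Theorem 3.3 gives a limit $N(0,\sigma^2)$ along a further one. For constant $\theta$, the sequence $\bar\Psi_j(\theta)$ converges in $[0,\infty]$ by (14), and (13) reads
$$|E\exp(i\theta2^{-j}S_n)|=\exp\{-n4^{-j}\bar\Psi_j(\theta)\}+o(1).$$
The subsequence identifies $\lim_j\bar\Psi_j(\theta)=\sigma^2\theta^2/2$. Taking $\theta$ small and using (5), we see that the whole sequence $\Gamma_n$ is bounded. So $S_n/\sqrt n$ is tight, and each of its limits is centred normal with variance $\sigma^2$. ∎

The case $\sigma=0$ can occur here. In the GLM, the conditional noise $G_n$ rules out degeneracy. We now state the main result.

**Theorem 3.5.** *Suppose that one of the following holds:*

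*(a) (H1) and (A1)–(A3);*

*(b) (H2) and (A1)–(A3);*

*(c) (H3), with a regular model and a locally stationary design.*

*Then $\widehat\beta$ exists and is unique with probability tending to one. There are non-random matrices $B_n$, with $cI\le B_n\le C\kappa_nI$ for some $c,C>0$ and all large $n$, such that*
$$B_n^{-1/2}A_n^{1/2}(\widehat\beta-\beta_0)\overset{d}{\longrightarrow}N(0,I).$$
*In case (a) one may take $B_n=D_n+\operatorname{Var}(F_n)$. In case (b) one may take $B_n=D_n+\Gamma_n$, where $\Gamma_n$ is (7) with $c_t=z_t\mu_t$. In case (c), $\widehat\beta-\beta_0=O_p(\sqrt{\log n/n})$.*

*Proof.* By Lemmas 2.2 and 3.1, (A1)–(A3) hold in all three cases. Lindeberg's theorem, applied conditionally on $\nu$, gives for bounded $s_n$
$$Ee^{is_n^\top U_n}=e^{-s_n^\top D_ns_n/2}\,Ee^{is_n^\top F_n}+o(1).\tag{17}$$
We first show that $B_n^{-1/2}U_n\overset{d}{\to}N(0,I)$.

*Case (b).* By (5), $Ee^{is_n^\top F_n}=\exp(-s_n^\top\Gamma_ns_n/2)+o(1)$. In particular, $\liminf\lambda_{\min}(\Gamma_n)\ge0$. So $B_n=D_n+\Gamma_n$ has the stated bounds, and we take $s_n=B_n^{-1/2}y$ in (17).

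*Case (a).* Let $\gamma$ be the autocovariance function of $\zeta$. Both $|\gamma(k)|$ and $|\gamma_t(k)|$ are at most $C\int_0^{\alpha(k)}Q^2$, which is summable in $k$. We have $\max_tu_t\to0$, $E(\zeta_0-\zeta_0')^2\le\int_0^{u_t}Q^2$, and $\alpha(k)\le u_t$ for $k\ge K$. Hence $\max_t|\gamma_t(k)-\gamma(k)|\to0$ for each $k$. Since $\sum_t|c_t||c_{t-k}|=O(1)$ uniformly in $k$, dominated convergence gives $\Gamma_n-\operatorname{Var}(F_n)\to0$, and case (b) applies.

*Case (c).* Apply (5) on a small sphere of values of $s$. This gives a constant $c_0$ such that $P_n=\Gamma_n+c_0I\ge I$. For $s_n=P_n^{-1/2}y$ we have
$$|s_n|\le|y|,\qquad s_n^\top\Gamma_ns_n=|y|^2-c_0|s_n|^2.$$
By (5), the characteristic function of $P_n^{-1/2}F_n$ is within $C|y|$ of one for small $y$. These vectors are therefore tight.

Take a subsequence along which $P_n^{-1/2}F_n\overset{d}{\to}F$, $P_n^{-1/2}\to\Pi$ and $D_n\to D$. Theorem 3.3, with $g=f\,h(f^\top\beta_0)$ and $v_n=\sqrt nA_n^{-1/2}s_n$, shows that every $y^\top F$ is centred normal. By (17),
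$$P_n^{-1/2}U_n\overset{d}{\to}N(0,\operatorname{Var}(F)+\Pi D\Pi).$$
This law is non-degenerate. Indeed, if $\Pi y\ne0$, then $y^\top\Pi D\Pi y>0$. If $\Pi y=0$, then $s_n\to0$, and (5) gives $\operatorname{Var}(y^\top F)=|y|^2$.

The limit laws of $P_n^{-1/2}U_n$ thus form a compact set of non-degenerate centred normal laws. Let $N(0,\Sigma_n)$ be a member nearest to the law of $P_n^{-1/2}U_n$ in the Prokhorov metric. Then $\Sigma_n^{-1/2}P_n^{-1/2}U_n\overset{d}{\to}N(0,I)$. The matrix $B_n=P_n^{1/2}\Sigma_nP_n^{1/2}$ has the stated bounds, and $B_n^{-1/2}U_n$ differs from the last vector by a non-random orthogonal transformation.

*Linearisation.* In every case $U_n=O_p(\sqrt{\kappa_n})$. By (A3), the strictly concave function $u\mapsto\ell(\beta_0+A_n^{-1/2}u)$ has gradient $U_n-u+o(1)$, uniformly on $|u|\le c\sqrt{\kappa_n}$ for each $c$. For any $\varepsilon>0$, with probability tending to one, this gradient points inwards on the sphere $|u-U_n|=\varepsilon$. The unique maximiser then lies inside the sphere. Hence
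$$A_n^{1/2}(\widehat\beta-\beta_0)=U_n+o_p(1),\tag{18}$$
which completes the proof. ∎

**Remark 3.6.** Case (a) is in substance a consequence of Rio (1997), and is included for comparison with Barreto-Souza & Chan (2026). Their covariate assumptions give (A1) and the first part of (A2), apart from the lower bound on $D_n$. In case (a), that bound is used only to invert $B_n$. So (17) and (18) recover their sandwich limit, with their $W_l$ read as $\lim n^{-1}\sum_tx_tx_{t+l}^\top\mu_t\mu_{t+l}$.

The Lindeberg condition and (A3) justify the two Taylor expansions in their proof, and some such assumption is needed. For example, take Poisson responses, $\beta_0=(1,0)^\top$ and $m=\lfloor\log_2n\rfloor$. Let $x_{nt}=(-\log(nm),n)^\top$ for $t=2,4,8,\dots,2^m$, and $x_{nt}=(1,0)^\top$ otherwise. Their covariate assumptions hold. However, with probability at least $1-1/n$ these $m$ responses all vanish, and then $\widehat\beta$ does not exist.

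## 4 Standard errors and tests

Outside case (a), $B_n$ need not be the variance of the score, which may be infinite. It can still be estimated from non-overlapping blocks, an idea due to Carlstein (1986). For variance estimation in the negative binomial latent-process model, see Wu (2012).

Split $\{1,\dots,n\}$ into $m=\lfloor n^{1/5}\rfloor$ intervals $I_l$ whose lengths differ by at most one. With $\widehat\mu_t=h(x_t^\top\widehat\beta)$, put
$$\widehat A=\sum_tx_tx_t^\top V(\widehat\mu_t),\qquad\widehat U_l=\sum_{t\in I_l}x_t(Y_t-\widehat\mu_t),\qquad\widehat C=\widehat A^{-1}\Big(\sum_l\widehat U_l\widehat U_l^\top\Big)\widehat A^{-1}.$$

**Theorem 4.1.** *Consider a regular model with bounded covariates and $\liminf\lambda_{\min}(A_n)/n>0$. Assume either (H2), or (H3) with a locally stationary design. Then, for every $v\ne0$,*
$$(\widehat\beta-\beta_0)^\top\widehat C^{-1}(\widehat\beta-\beta_0)\overset{d}{\to}\chi^2_p,\qquad\frac{v^\top(\widehat\beta-\beta_0)}{(v^\top\widehat Cv)^{1/2}}\overset{d}{\to}N(0,1).$$

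*Proof.* Put $U_{nl}=\sum_{t\in I_l}z_t(Y_t-\mu_t)$. Fix a unit vector $y$ and let $W_l=y^\top B_n^{-1/2}U_{nl}$, so that $\sum W_l\overset{d}{\to}N(0,1)$. Obtain $W_l'$ by deleting the last $q=\lceil n^{1/4}\rceil$ terms of $W_l$. Then $\sum E|W_l-W_l'|\le Cmq/\sqrt n\to0$.

By conditional independence and (3), replacing the $W_l'$ by independent copies changes the characteristic functions of $\sum W_l'$ and $\sum W_l'^2$ by $O(m\alpha(q))=o(1)$. We may therefore treat the $W_l'$ as independent.

The noise part of $W_l'$ is conditionally centred and has variance $O(1/m)$. Together with Theorem 3.2, this gives
$$\max_l\sup_{|x|\le1}|1-Ee^{ixW_l'}|\le C\kappa_n/m.$$
So the array is infinitesimal. Put $W_l''=W_l'1\{|W_l'|\le1\}$. The inequalities
$$|w1\{|w|\le1\}-\sin w|\le\min(w^2,1)\le C\int_0^1(1-\cos xw)\,dx$$
show that $\sum_l(EW_l'')^2\le C\kappa_n^2/m\to0$.

We now argue as in Raikov's theorem. An infinitesimal independent array whose sums converge to $N(0,1)$ satisfies $\sum P(|W_l'|>\varepsilon)\to0$ for all $\varepsilon>0$, and $\sum\operatorname{Var}(W_l'')\to1$ (Kallenberg, 2002, Theorem 5.15). Hence $\sum EW_l''^2\to1$ and $\sum EW_l''^4\to0$. It follows that $\sum W_l'^2\overset{p}{\to}1$, and so $\sum W_l^2\overset{p}{\to}1$. By polarisation,
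$$B_n^{-1/2}\Big(\sum_lU_{nl}U_{nl}^\top\Big)B_n^{-1/2}\overset{p}{\to}I.$$

By Theorem 3.5, $\max_t|\widehat\mu_t-\mu_t|=O_p(\sqrt{\kappa_n/n})$. Therefore
$$\sum_l|A_n^{-1/2}\widehat U_l-U_{nl}|^2=O_p(\kappa_n/m),\qquad A_n^{-1/2}\widehat AA_n^{-1/2}=I+O_p(\sqrt{\kappa_n/n}).$$
Conjugation by $B_n^{1/2}$ increases the last error by a factor of at most $O(\sqrt{\kappa_n})$. With $T_n=B_n^{-1/2}A_n^{1/2}$, we conclude that $T_n\widehat CT_n^\top\overset{p}{\to}I$. Since $T_n(\widehat\beta-\beta_0)\overset{d}{\to}N(0,I)$, both claims follow. ∎

## 5 Necessity of the conditions

We now show that none of (H1)–(H3) can be weakened. Counterexamples built by superposing rare events on different scales go back to Herrndorf (1983) and Bradley (1997). For ordinary sums, the optimality of (H1) was studied by Doukhan et al. (1994) and Bradley (1997). Here the latent process must be positive, and the failure must survive the conditional noise.

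**Theorem 5.1.** *Let $(\alpha,Q)$ be as in Definition 2.1, with $\alpha(k)>0$ for all $k$. Consider the Poisson model with $p=1$ and $\beta_0=0$. In each case below there is a latent process $\nu\ge3/4$ of type $(\alpha,Q)$ with the stated property.*

*(a) If (H1) fails, then for $x_{nt}\equiv1$ the sequence $\sqrt n\,\widehat\beta$ does not converge to a non-degenerate normal law.*

*(b) If (H2) fails, then for some design with $|x_{nt}|\le1$ and $A_n\sim n/2$, no non-random centring and scaling make $\widehat\beta$ converge to $N(0,1)$.*

*(c) If (H3) fails, then for $x_{nt}\equiv1$ no non-random centring and scaling make $\widehat\beta$ converge to $N(0,1)$.*

*Proof. The construction.* Take $u_0=1$ and $0<u_j\le u_{j-1}/2$. For $j\ge1$ put $L_j=\alpha^{-1}(u_j)$, $q_j=Q(u_j)$ and $r_j=L_jq_j$. Choose shapes $\omega_j(k)\in[0,1]$ and probabilities $\pi_j$ with
$$\pi_jL_j\le u_j/4,\qquad\sum_{j\ge1}\pi_jr_j\le1/4.\tag{19}$$
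Let $\eta_{j,s}$, $j\ge1$, $s\in\mathbb Z$, be independent Bernoulli($\pi_j$) variables. If $\eta_{j,s}=1$, a *burst* of level $j$ covers the times $s,\dots,s+L_j-1$. Almost surely, each time is covered by finitely many bursts. Let $X_t=q_j\omega_j(t-s)$ for the lexicographically largest burst $(j,s)$ covering $t$, and let $X_t=0$ if there is none. Then $EX_0\le1/4$, and we set $\nu_t=1+X_t-EX_0$.

If $|\zeta_0|>Q(u)$, then time $0$ is covered by a burst with $u_j<u$. This has probability at most $u/2$.

The process built only from bursts starting after time $0$ is independent of $\{X_t\}_{t\le0}$. It agrees with $X$ on $[k,\infty)$ unless a burst covers both $0$ and $k$. That requires $L_j>k$, or equivalently $u_j<\alpha(k)$, so it has probability at most $\alpha(k)/2$. The mixing coefficient is at most twice this probability. Hence $\nu$ is of type $(\alpha,Q)$.

*Parts (b) and (c).* Let $X^{(j)}$ be the process built from levels at most $j$, with $X^{(0)}=0$. It is bounded by $q_j$ and uncorrelated at lags of $L_j$ or more. So $\operatorname{Var}(\sum y_tX_t^{(j)})\le C_j\sum y_t^2$, where $C_j=2L_jq_j^2$. Put $C_0=\pi_0=1$.

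In (c) let $\sigma_j^2=C_{j-1}$. In (b) let $\sigma_j^2=\sigma^2$, where $0<4\sigma^2<\limsup_{u\to0}uH(u)$. Since $\alpha^{-1}(u)\to\infty$ as $u\to0$, we can choose $u_j$ recursively so that, with $\pi_j=\sigma_j^2/r_j^2$,
$$u_jH(u_j)\ge4\sigma_j^2,\qquad L_j\ge2^jC_{j-1},\qquad\pi_jr_j\le2^{-j-2}\pi_{j-1}.$$
Then (19) holds. Let $n_j=\lfloor1/\pi_j\rfloor$. In (c) take $\omega_j\equiv1$. In (b) take
$$\lambda_j=1+1/j,\qquad\omega_j(k)=\tfrac12(1+\cos\lambda_jk),\qquad x_{nt}=\cos\lambda_jt\quad(n_j\le n<n_{j+1}).$$

We work along $n=n_j$. With probability tending to one, no burst of level above $j$ meets $[1,n]$, and the bursts of level $j$ that meet it are disjoint and lie inside it. Therefore
$$\sum_{t\le n}x_t\zeta_t=\Xi_j+\sum_{s=1}^n\eta_{j,s}J_s+o_p(r_j),\tag{20}$$
where
$$\Xi_j=\sum_{t\le n}x_t(X_t^{(j-1)}-EX_0),\qquad J_s=\sum_{k=0}^{L_j-1}x_{s+k}\{q_j\omega_j(k)-EX_0^{(j-1)}\}.$$
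The remainder comes from replacing $X^{(j-1)}$ by its mean under the bursts of level $j$. This costs at most $n\pi_j\sqrt{C_{j-1}L_j}=o(r_j)$ in $L^1$. The two main terms in (20) are independent.

In (c), $3r_j/4\le J_s\le r_j$. In (b), $J_s=(r_j/4)\cos\lambda_js+O(q_j)$, and $|\cos\lambda_js|\ge1/2$ for a proportion of $s\le n$ bounded away from zero. In both cases $r_j^{-1}\sum_s\eta_{j,s}J_s$ is bounded in $L^1$. It vanishes with probability at least $e^{-1}+o(1)$, and exceeds $1/10$ in modulus with probability bounded away from zero. So none of its limits is normal or degenerate.

Next we show that $\Xi_j/r_j$ is tight. Its mean is bounded, because $|E\Xi_j|\le n\sum_{i\ge j}\pi_ir_i\le2r_j$. In (c), $\operatorname{Var}(\Xi_j)\le C_{j-1}n\le r_j^2$.

In (b), the Efron–Stein inequality gives
$$\operatorname{Var}(\Xi_j)\le\sum_{i<j}\sum_s\pi_iE(\partial_{i,s}^2),$$
where $\partial_{i,s}$ is the change in $\Xi_j$ when $\eta_{i,s}$ is switched from $0$ to $1$. At most $2n$ values of $s$ contribute, and $|\partial_{i,s}|\le r_i$. Outside an event of probability at most $u_i$, no other burst of level at least $i$ meets the burst $(i,s)$. Then $\partial_{i,s}=\sum_tx_t\{q_i\omega_i(t-s)-X_t^{(i-1)}\}$, summed over an interval of length at most $L_i$. The first part of this sum is $O(i^2q_i)$, since $\lambda_i-\lambda_j\ge1/(i^2+i)$. The second part has second moment $O(C_{i-1}L_i)$. Thus
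$$\operatorname{Var}(\Xi_j)\le Cn\sigma^2\sum_i\Big(u_i+\frac{i^4}{L_i^2}+\frac{C_{i-1}}{L_i}\Big)\le Cr_j^2.$$

By Lemma 3.1, (A2) and hence (17) hold. Also $\sqrt n=O(r_j)$. Along a subsequence, $r_j^{-1}\sum x_t(Y_t-1)$ therefore converges to a convolution with a factor that is neither normal nor degenerate. By Cramér's theorem, the same is true of the convolution.

The score equation is $\sum x_t(e^{x_t\widehat\beta}-1)=\sum x_t(Y_t-1)$. Its left side is $A_n\widehat\beta\{1+O(\widehat\beta)\}$ near zero, and $r_j/n\to0$. So $A_n\widehat\beta/r_j$ has the same non-normal limit. The convergence of types theorem proves (b) and (c).

*Part (a).* By (c), we may assume (H3). Take $u_j=2^{-j}$, $\omega_j\equiv1$ and $\pi_j=cu_j/L_j$, with $c>0$ small enough for (19). Then $\sum\pi_jr_j^2=c\sum u_jH(u_j)\ge c\int H=\infty$.

For $x\ge0$, the event $\{X_t\le x\}$ says that no burst with $q_j>x$ covers $t$, and it has probability at least $3/4$. Counting the bursts that can cover both $0$ and $k$ gives
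$$\operatorname{cov}(1\{X_0\le x\},1\{X_k\le y\})\ge\frac12\sum_{j:\,q_j>\max(x,y)}\pi_j(L_j-k)_+.$$
Apply Theorem 3.2 with $c_t=n^{-1/2}$. The truncation point in Step 1 of its proof has a common value $u^*\to0$ for all $t$, and $K\le\sqrt n$. Levels with $u_j\ge u^*$ satisfy $q_j\le T$ and $L_j\le K$. Hoeffding's covariance formula now gives
$$\Gamma_n\ge\frac14\Big(1-\frac Kn\Big)\sum_{j:\,u_j\ge u^*}\pi_jr_j^2\to\infty.$$
By (5), $F_n/\sqrt{\Gamma_n}\overset{d}{\to}N(0,1)$. Since $G_n=O_p(1)$, (18) shows that $\sqrt n|\widehat\beta|\to\infty$ in probability. ∎

## 6 Concluding remarks

The single function $H=\alpha^{-1}Q^2$ determines the asymptotic normality of the GLM estimator in model (1). Its integrability is the condition for the rate $\sqrt n$. The condition for normality under all designs satisfying (A1)–(A3) is $uH(u)\to0$. For trends, seasonal terms and stationary regressors, boundedness of $uH(u)$ is both sufficient and necessary. The same standard errors apply in all three regimes, so a user need not know which one holds.

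Necessity here refers to the class of all latent processes of a given type. A particular process outside the thresholds may still give a normal limit. We have kept $p$ fixed, and we have not treated unbounded covariates under (H3) alone.
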